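\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\tB}{\tilde{B}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ei}{Ei}

\title{One Gaussian Density Explains Why\\ Spatial Reward Sparsity Slows Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rewards can be scarce because few actions earn them, or because they arrive only after many actions. In a model of target pursuit, Vastola and Rajan found that the first kind of sparsity makes policy learning exponentially slow, that the second is mild, and that a curriculum makes the slowdown polynomial. We give a much shorter proof. The expected target reward is a single Gaussian density, and differentiating it gives all of the learning dynamics. One scalar integral then gives the learning times, one subtraction accounts for the number of time steps, and one determinant bound gives the optimal curriculum. No Fourier integrals, characteristic polynomials or Riccati equations need to be computed. We also prove the convergence claims behind their implicit curriculum effect, which were previously argued heuristically, and identify the initial conditions these claims require.
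\end{abstract}

\section{Introduction}

A reinforcement learner can only improve when it receives informative rewards. These may be \textit{spatially} sparse, meaning that they are confined to a small set of outcomes, or \textit{temporally} sparse, meaning that a whole sequence of actions is scored at once. Solvable models \citep{patel2025,vastola2026a} make it possible to calculate how the design of a task affects learning.

\citet{vastola2026b}, hereafter VR, introduced a pursuit model which separates the two kinds of sparsity. They state their results as formulas rather than numbered theorems. The main one is an exact learning time which is exponential in the squared initial distance to the target and independent of the number of time steps; additional time steps only contribute modes that decay exponentially. VR also obtain a cubic learning time under an exploration curriculum, and argue that state features can produce this curriculum automatically.

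How much calculation do these results require? VR's derivation, the only one we know, averages the policy update over actions using a generating function and a Fourier integral, and over states using a second Fourier integral. It then diagonalizes a matrix coupling the time steps, optimizes over block matrices, and solves a Riccati equation.

In this paper, we avoid these steps by averaging the reward \textit{before} differentiating it, and then working with the resulting density. Two known ideas guide us. A Gaussian policy smooths the reward by convolution \citep{nachum2018,wang2024}, and so turns a Gaussian reward into a wider one \citep[see, e.g.,][Prop.~4.2]{zhang2026}. And the density that results here is a likelihood of probabilistic principal component analysis (PCA), whose critical points were found by \citet{tipping1999}. We prove what we need from both, and assume none of VR's results. Our contributions are these:
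\begin{itemize}
\item \textbf{The main result follows from a convolution and a subtraction.} We recover VR's dynamics, learning time and refinement rates with their exact constants. The refinement law turns out to hold without linearization. (Sec.~\ref{sec:form}--\ref{sec:temporal})
\item \textbf{The optimal curriculum follows from one inequality.} The same inequality shows that no curriculum can improve on cubic time. (Sec.~\ref{sec:curr})
\item \textbf{The implicit curriculum follows from monotonicity.} We find its exact basin of attraction and prove the limiting learning time. (Sec.~\ref{sec:implicit})
\end{itemize}

\section{Mathematical formulation}
\label{sec:form}

\paragraph{Task and policy.} We use VR's model. An episode has $M$ steps of length $\Delta t=T/M$. A state $z\sim\N(0,\Sigma)$ in $\R^F$ places the target at $f_T=b^f+W^fz\in\R^D$. The agent plays velocities
\begin{equation}
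u_t=\frac{b_t+W_tz}{T}+n_t\ ,\qquad n_t\sim\N(0,C_t/\Delta t)\ ,\qquad t=0,\dots,M-1\ ,
\end{equation}
where $z,n_0,\dots,n_{M-1}$ are independent, and finishes at $x_T=\sum_tu_t\Delta t$. The biases $b_t$ and weights $W_t$ are learned. The exploration covariances $C_t\succeq0$, which VR write as $B_t^{-1}$, are not. When $F=0$ there are no weights.

\paragraph{Return and learning rule.} Write $\varphi_V$ for the density of $\N(0,V)$. For $g,\kappa>0$ and $\alpha\geq0$, the return is
\begin{equation}
G=-\frac{\alpha}{2}\sum_t\|u_t\|^2\Delta t+g\,\varphi_{I/\kappa}(x_T-f_T)\ .
\end{equation}
The parameters $\theta$ follow the mean REINFORCE update \citep{williams1992} with learning rate $\eta M$:
\begin{equation}\label{eq:rule}
\frac{d\theta}{d\tau}=\eta M\,\Ex[G\,\nabla_\theta\log\pi(u\mid z)]=\eta M\,\nabla_\theta\,\Ex G\ .
\end{equation}
Here $\pi$ is the density of the action sequence. The second equality is differentiation under the integral sign, which is valid because $\pi$ and $z$ are Gaussian and $G$ grows at most quadratically. The last expression extends continuously to singular $C_t$ and defines the dynamics there. Wherever VR drop the effort term as negligible, we set $\alpha=0$.

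\paragraph{The expected reward is a density.} Let $b=\frac1M\sum_tb_t$ and $W=\frac1M\sum_tW_t$, and put $\Delta b=b-b^f$, $\Delta W=W-W^f$ and $C=\sum_tC_t\Delta t$. The miss $x_T-f_T$ is Gaussian with mean $\Delta b$ and covariance $C+\Delta W\Sigma\Delta W^\top$. Covariances add under convolution, so
\begin{equation}\label{eq:p}
\boxed{\ p:=\Ex\,\varphi_{I/\kappa}(x_T-f_T)=\varphi_V(\Delta b)\ ,\qquad V:=\tB^{-1}+\Delta W\Sigma\Delta W^\top\ }
\end{equation}
where $\tB^{-1}:=I/\kappa+C$. VR call $p$ the \textit{hitting probability}. Differentiating it (Appendix~\ref{app:dyn}) gives their equations, for arbitrary $\alpha$, $\Sigma$ and $C_t$:
\begin{equation}\label{eq:dyn}
\begin{split}
\frac{db_t}{d\tau}&=-\eta\Big\{\frac{\alpha}{T}b_t+gp\,V^{-1}\Delta b\Big\}\ ,\\
\frac{dW_t}{d\tau}&=-\eta\Big\{\frac{\alpha}{T}W_t+gp\,\big(V^{-1}-V^{-1}\Delta b\,\Delta b^\top V^{-1}\big)\Delta W\Big\}\Sigma\ .
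\end{split}
\end{equation}
Averaging over $t$ just erases the subscripts. For a given $C$, the pair $(b,W)$ therefore obeys a closed system in which $M$ does not appear.

\paragraph{One integral gives every learning time.} Suppose $\alpha=0$, and let $\beta>0$ be a constant such that $V\succeq I/\beta$ throughout learning; $\beta=\kappa$ always works. Define
\begin{equation}\label{eq:units}
x=\sqrt\beta\,\Delta b\ ,\qquad S=\beta V\succeq I\ ,\qquad E=\|x\|^2\ ,\qquad h=x^\top S^{-1}x\ ,\qquad q=\frac{e^{-h/2}}{\sqrt{\det S}}\ .
\end{equation}
Let a dot denote the derivative in $\sigma=c_\beta\tau$, where $c_\beta:=\eta g\beta(\beta/2\pi)^{D/2}$. Since $p=(\beta/2\pi)^{D/2}q$, Eq.~\ref{eq:dyn} gives $\dot x=-qS^{-1}x$, and so $\dot E=-2qh$. The time $t_*$ taken by the error to fall from $E_0$ to $\epsilon^2\in(0,E_0)$ is thus
\begin{equation}\label{eq:clock}
\boxed{\ t_*=\frac{1}{c_\beta}\int_{\epsilon^2}^{E_0}\frac{dE}{2qh}\ }
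\end{equation}
with $qh$ evaluated along the trajectory. The level $\epsilon^2$ is reached whenever $qh$ stays bounded away from zero on the way, as it does each time we evaluate this integral.

\section{Distant targets take exponentially long to learn}
\label{sec:spatial}

We start with VR's main formula, under their hypotheses: $F=0$, $\alpha=0$ and $\tB=\tb I$.

\paragraph{Exact learning time.} Take $\beta=\tb$. Then $S=I$, $h=E$ and $q=e^{-E/2}$. The exponential integral satisfies $\Ei'(y)=e^y/y$, so Eq.~\ref{eq:clock} reads
\begin{equation}\label{eq:main}
\boxed{\ t_*=\frac{1}{c_{\tb}}\int_{\epsilon^2}^{E_0}\frac{e^{E/2}}{2E}\,dE=\frac{1}{2\eta g\tb}\Big(\frac{2\pi}{\tb}\Big)^{D/2}\big[\Ei(E_0/2)-\Ei(\epsilon^2/2)\big]\ }\ .
\end{equation}
Since $1\le e^{E/2}\le e^{E_0/2}$, this is within a factor $e^{E_0/2}$ of $\log(E_0/\epsilon^2)/(2c_{\tb})$, so nearby targets are learned in logarithmic time. For distant targets, l'H\^opital's rule gives
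\begin{equation}\label{eq:slow}
c_{\tb}\,t_*\sim\frac{e^{E_0/2}}{E_0}\qquad\text{as }E_0\to\infty\text{ with }\epsilon\text{ fixed.}
\end{equation}

\paragraph{Dependence on $D$ and $M$.} VR draw $b_t(0)\sim\N(0,\xi^2MI)$ and $b^f\sim\N(0,\xi_f^2I)$ independently. Then $\Delta b(0)\sim\N(0,d_0^2I)$ with $d_0^2=\xi^2+\xi_f^2>0$. Hence the whole distribution of $t_*$ (set to zero if $E_0\le\epsilon^2$) is the same for every $M$. Substituting the mean $\tb d_0^2D$ for $E_0$ in Eq.~\ref{eq:slow} gives VR's typical time $(2\pi e^{\tb d_0^2}/\tb)^{D/2}/(\eta g\tb^2d_0^2D)$. More precisely, as $D\to\infty$ with the other constants fixed, $E_0/D\to\tb d_0^2$ by the law of large numbers, and so
\begin{equation}\label{eq:rate}
\frac{\log t_*}{D}\longrightarrow\frac12\Big(\tb d_0^2+\log\frac{2\pi}{\tb}\Big)\qquad\text{in probability.}
\end{equation}
The logarithm on the right comes from the normalization of the reward. The limit is positive exactly when $2\pi e^{\tb d_0^2}>\tb$, and in particular for VR's choice $\tb=1$. In that range, \textbf{the time to learn the endpoint is exponential in the spatial dimension, and unaffected by the number of time steps}.

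\section{Extra time steps only add decaying modes}
\label{sec:temporal}

What happens to the individual actions? We keep $F=0$, but now allow any $\alpha>0$ and any $\tB$.

\paragraph{Subtracting the mean removes the target.} The target term in Eq.~\ref{eq:dyn} is the same for every $t$, so it cancels from $b_t-b$:
\begin{equation}\label{eq:subtract}
\boxed{\ \frac{d}{d\tau}(b_t-b)=-\frac{\eta\alpha}{T}(b_t-b)\ }\ .
\end{equation}
These deviations sum to zero. For any reference vector $b^*$, the total error therefore splits as
\begin{equation}
\frac1M\sum_t\|b_t-b^*\|^2=\|b-b^*\|^2+E_{\rm var}\ ,\qquad E_{\rm var}:=\frac1M\sum_t\|b_t-b\|^2\ ,
\end{equation}
and Eq.~\ref{eq:subtract} gives $E_{\rm var}(\tau)=e^{-2\eta\alpha\tau/T}E_{\rm var}(0)$. VR derive this decay near the target. We see that it is exact at every distance.

\paragraph{The spectrum can be read off.} VR's \textit{dense regime} is the linear system obtained by replacing $p$ with its peak value $p_0=\sqrt{\det\tB/(2\pi)^D}$. This leaves Eq.~\ref{eq:subtract} intact, and the mean obeys $db/d\tau=-\eta H(b-b^*)$, where $H=\frac{\alpha}{T}I+gp_0\tB$ and $b^*=gp_0H^{-1}\tB b^f$. Thus
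\begin{equation}
b_t(\tau)=b^*+e^{-\eta H\tau}\,[b(0)-b^*]+e^{-\eta\alpha\tau/T}\,[b_t(0)-b(0)]\ .
\end{equation}
For each eigenvalue $\tb_i$ of $\tB$, there is one endpoint mode with rate $\eta(\alpha/T+gp_0\tb_i)$, and there are $M-1$ slower modes with rate $\eta\alpha/T$. This is VR's spiked spectrum, and it completes the proof of their main result: \textbf{the mean path straightens exponentially fast, at a rate independent of $M$}. Only the amplitude depends on $M$. Under the initialization above $\Ex E_{\rm var}(0)=\xi^2D(M-1)$, which enters the refinement time through a logarithm.

\section{A determinant bound gives the optimal curriculum}
\label{sec:curr}

Now let $F=0$ and $\alpha=0$, and allow $C$ to change during learning. VR call $C$ \textit{optimal} if it maximizes $p$ at the current $\Delta b$. With $\beta=\kappa$, this means maximizing $q$ over all $S=I+\kappa C\succeq I$.

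\paragraph{The matrix problem is a scalar problem.} Let $x\ne0$, and let $\lambda$ be the largest eigenvalue of $S$. The other eigenvalues are at least $1$, and $h\ge E/\lambda$. Hence $\det S\ge\lambda\ge E/h$, which says that
\begin{equation}\label{eq:key}
\boxed{\ q\le\sqrt{h/E}\;e^{-h/2}\ }\ ,\qquad\text{where }0<h\le E\ .
\end{equation}
Equality holds exactly when the other eigenvalues are $1$ and $Sx=\lambda x$. Each $h\in(0,E]$ corresponds to exactly one such matrix, the one with $\lambda=E/h$. The function $\sqrt h\,e^{-h/2}$ increases until $h=1$ and decreases afterwards. So the maximizer is unique, it has $h=\min(1,E)$, and it and the maximum are
\begin{equation}\label{eq:opt}
S_*=I+\Big(1-\frac1E\Big)_{\!+}xx^\top\ ,\qquad
q_*(E)=\begin{cases}e^{-E/2}&E\le1\\ (eE)^{-1/2}&E\ge1\ ,\end{cases}
\end{equation}
where $y_+=\max(y,0)$. In the original units this is VR's curriculum $C_*=(1-1/E)_+\,\Delta b\,\Delta b^\top$, and $h=1$ is their \textit{variance-matching condition}. If $x=0$, then $q=(\det S)^{-1/2}$ is maximized by $C_*=0$.

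\paragraph{The learning time is cubic.} Let $E_0>1>\epsilon^2$. Inserting $qh=q_*(E)\min(1,E)$ in Eq.~\ref{eq:clock} gives VR's formula $t_*=t_{\rm cur}(\kappa)$, where
\begin{equation}\label{eq:cubic}
\boxed{\ t_{\rm cur}(\beta):=\frac{1}{c_\beta}\Big\{\frac{\sqrt e}{3}\big(E_0^{3/2}-1\big)+\frac12\big[\Ei(1/2)-\Ei(\epsilon^2/2)\big]\Big\}\ }\ ,\qquad E_0=\beta\|\Delta b(0)\|^2\ .
\end{equation}

\paragraph{The exponent cannot be improved.} Multiplying Eq.~\ref{eq:key} by $h$ gives $qh\le h^{3/2}e^{-h/2}/\sqrt E\le(3/e)^{3/2}/\sqrt E$. By Eq.~\ref{eq:clock}, every exploration schedule, with or without features, has
\begin{equation}
t_*\ge\frac{(e/3)^{3/2}}{3c_\kappa}\big(E_0^{3/2}-\epsilon^3\big)\ .
\end{equation}
The equality case of Eq.~\ref{eq:key} with $h=\min(3,E)$ attains the leading term. Thus \textbf{VR's curriculum takes time cubic in the initial distance, and is asymptotically within a factor $3^{3/2}/e\approx1.91$ of the fastest possible}.

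\section{Fast weights find the same curriculum}
\label{sec:implicit}

Finally, let $F\ge1$ and assume with VR that $\alpha=0$, $\tB=\tb I$ and $\Sigma=sI$ with $s>0$. Take $\beta=\tb$ and $Y=(\tb s)^{1/2}\Delta W$, so that $S=I+YY^\top$. With $v=S^{-1}x$, the average of Eq.~\ref{eq:dyn} over $t$ becomes
\begin{equation}\label{eq:flow}
\dot x=\nabla_xq=-qv\ ,\qquad\dot Y=s\nabla_Yq=sq\,(vv^\top-S^{-1})Y\ .
\end{equation}
The weights climb the very function that we maximized in Sec.~\ref{sec:curr}. Since $S_*-I$ has rank at most one, a single feature is enough to represent the maximizer.

\paragraph{With the bias frozen, the weights converge to the optimum.} Hold $x\neq0$ fixed. In Appendix~\ref{app:frozen} we prove the following.
\begin{itemize}
\item If $E\le1$, the only equilibrium of $S$ is $S_*=I$. It is stable and attracts every trajectory.
\item If $E>1$, the equilibria are $I$, which is unstable, and $S_*$, which is asymptotically stable. We have $S\to S_*$ if $Y(0)^\top x\ne0$, and $S\to I$ otherwise.
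\end{itemize}

\paragraph{Separating the time scales gives cubic time.} Now let both variables move. Fix initial values $(x_0,Y_0)$, independent of $s$, with $E_0>1>\epsilon^2$ and $Y_0^\top x_0\ne0$. In Appendix~\ref{app:limit} we prove that
\begin{equation}\label{eq:limit}
\boxed{\ \lim_{s\to\infty}t_*=t_{\rm cur}(\tb)\ }\ .
\end{equation}
In this limit, \textbf{learning the weights is as effective as scheduling the exploration}. VR assert the limit without specifying the initial conditions, but some conditions are needed. If $Y_0=0$, then $Y$ stays zero and Eq.~\ref{eq:main} holds for every $s$. And if one fixes $\Delta W(0)$ in place of $Y_0$, so that the initial spread of the miss grows with $s$, then $t_*$ can diverge (Appendix~\ref{app:limit}).

\section{Discussion}

We have recovered VR's results from the observation that reward width, exploration noise and weight error all enter the expected reward through one covariance matrix. The model, the formulas and the idea of separating variables in the error $E$ are theirs. They also noted the gradient structure, after computing the average over actions. Using it from the start lets Eq.~\ref{eq:p} replace the generating function and both Fourier integrals. Likewise, Eq.~\ref{eq:subtract} replaces the spectral calculation, Eq.~\ref{eq:key} replaces the block optimization, and the monotonicity of $q$ replaces the Riccati and eigenbasis calculations.

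\paragraph{Connection to probabilistic PCA.} Up to a constant factor, $q$ is the likelihood of a single observation $x$ under $\N(0,I+YY^\top)$. The maximizer $S_*$ and the stationarity equation in Appendix~\ref{app:frozen} are the one-observation, known-noise case of those in \citet{tipping1999}. This explains why the explicit and implicit curricula agree: both fit a principal component to the current bias error.

\paragraph{Limitations.} Like VR, we study the mean update, so our learning times are not sample complexity bounds for stochastic REINFORCE. The closed forms for $t_*$ omit the effort term, as theirs do. Eq.~\ref{eq:limit} concerns each fixed initial condition, and we do not estimate how large $s$ must be.

\begin{thebibliography}{9}

\bibitem[Khalil(2002)]{khalil2002}
H.~K. Khalil. \textit{Nonlinear Systems}, 3rd edition. Prentice Hall, 2002.

\bibitem[Nachum et~al.(2018)]{nachum2018}
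O.~Nachum, M.~Norouzi, G.~Tucker, and D.~Schuurmans. Smoothed action value functions for learning Gaussian policies. \textit{ICML}, 2018. arXiv:1803.02348.

\bibitem[Patel et~al.(2025)]{patel2025}
N.~Patel, S.~Lee, S.~Sarao Mannelli, S.~Goldt, and A.~Saxe. RL perceptron: Generalization dynamics of policy learning in high dimensions. \textit{Physical Review X}, 15:021051, 2025.

\bibitem[Tipping and Bishop(1999)]{tipping1999}
M.~E. Tipping and C.~M. Bishop. Probabilistic principal component analysis. \textit{Journal of the Royal Statistical Society, Series B}, 61(3):611--622, 1999.

\bibitem[Vastola and Rajan(2026a)]{vastola2026a}
J.~J. Vastola and K.~Rajan. Solvable models of learning to pursue a moving target. \textit{Reinforcement Learning Journal}, 7, 2026.

\bibitem[Vastola and Rajan(2026b)]{vastola2026b}
J.~J. Vastola and K.~Rajan. Spatial but not temporal reward sparsity drives slow policy learning. arXiv:2611.37882, 2026.

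\bibitem[Wang et~al.(2024)]{wang2024}
T.~Wang, S.~Herbert, and S.~Gao. Mollification effects of policy gradient methods. \textit{ICML}, 2024. arXiv:2405.17832.

\bibitem[Williams(1992)]{williams1992}
R.~J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. \textit{Machine Learning}, 8:229--256, 1992.

\bibitem[Zhang and Zou(2026)]{zhang2026}
J.~Zhang and J.~Zou. When do pathwise policy gradients beat REINFORCE? Smoothing and support in world models and simulators. arXiv:2612.28750, 2026.

\end{thebibliography}

\appendix

\section{Differentiating the expected return}
\label{app:dyn}

Here we derive Eq.~\ref{eq:dyn}. By Eq.~\ref{eq:p},
\begin{equation}
\Ex G=-\frac{\alpha}{2TM}\sum_t\big(\|b_t\|^2+\tr W_t\Sigma W_t^\top\big)+gp+\text{const},
\end{equation}
where the constant does not involve the learned parameters. Differentiating $\log p=-\frac12\Delta b^\top V^{-1}\Delta b-\frac12\log\det(2\pi V)$ gives
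\begin{equation}
d\log p=-\Delta b^\top V^{-1}db-\tfrac12\tr\big[(V^{-1}-V^{-1}\Delta b\,\Delta b^\top V^{-1})\,dV\big]\ .
\end{equation}
Substitute $dV=dW\,\Sigma\,\Delta W^\top+\Delta W\,\Sigma\,dW^\top$, whose two terms contribute equally, along with $db=\frac1M\sum_tdb_t$ and $dW=\frac1M\sum_tdW_t$. The coefficients of $db_t$ and $dW_t$ in $\eta M\,d(\Ex G)$ are the right-hand sides of Eq.~\ref{eq:dyn}.

\section{Convergence of the implicit curriculum}

Here we prove the claims of Sec.~\ref{sec:implicit}; the earlier sections do not depend on them. We use two textbook facts about smooth ODEs \citep[Ch.~3--4]{khalil2002}. On a bounded time interval, solutions depend continuously on parameters. And every limit point of a bounded gradient-flow trajectory is a critical point (LaSalle's principle). Matrix norms are Frobenius norms. We will also use
\begin{equation}\label{eq:compact}
1+\|Y\|^2\le\det S\le q^{-2}\ ,
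\end{equation}
which shows that a positive lower bound on $q$ confines $Y$ to a bounded set.

\subsection{Frozen bias}
\label{app:frozen}

\paragraph{Equilibria.} With $A=vv^\top-S^{-1}$, the matrix $S$ obeys the closed equation $\dot S=sq\,[A(S-I)+(S-I)A]$. Since $q$ is a function of $S$ and $\dot q=s\|\nabla_Yq\|^2$, the matrix $S$ is stationary exactly when $\nabla_Yq=0$. Multiplying by $S/q$, this condition is
\begin{equation}
Y=x\,v^\top Y\ .
\end{equation}
It forces every column of $Y$ to be parallel to $x$. For such $Y$ we have $S=I+(\lambda-1)xx^\top/E$ with $\lambda=1+\|Y\|^2$, and the condition reads $Y=(E/\lambda)Y$. So either $Y=0$ and $S=I$, or $\lambda=E>1$ and $S=S_*$.

\paragraph{Convergence and stability.} Since $q$ is nondecreasing, trajectories are bounded by Eq.~\ref{eq:compact}. The limit points of a trajectory are critical and share one value of $q$. As $S_*$ is the unique maximizer, $S$ converges either to $I$ or to $S_*$. By compactness, the forward-invariant neighborhoods $\{q\ge q_*-a\}$ shrink to $S_*$ as $a\downarrow0$, so $S_*$ is stable. This settles the case $E\le1$.

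\paragraph{Basin of attraction.} Let $E>1$ and $w=Y^\top x$. Using $Y^\top S^{-1}=(I+Y^\top Y)^{-1}Y^\top$,
\begin{equation}
\dot w=sq\,(h-1)\,Y^\top v=sq\,(h-1)\,(I+Y^\top Y)^{-1}w\ .
\end{equation}
Along a trajectory this is a linear equation for $w$, so $w$ is either always zero or never zero. In the first case $Sx=x$ at all times, which excludes the limit $S_*$. In the second case, suppose $S\to I$. Then $Y\to0$, so $w\to0$. But also $h\to E>1$, so $\|w\|$ is eventually increasing, a contradiction. Hence $S\to S_*$ exactly when $w(0)\ne0$. This is the open condition $x^\top(S-I)x>0$, which holds at $S_*$ and at states arbitrarily close to $I$. So $S_*$ is asymptotically stable and $I$ is unstable.

\subsection{Moving bias}
\label{app:limit}

To prove Eq.~\ref{eq:limit}, we show that the \textit{deficit} $\delta:=q_*(E)-q\ge0$ quickly becomes small and then stays small. Along Eq.~\ref{eq:flow}, $E$ decreases and $\dot q=\|\nabla_xq\|^2+s\|\nabla_Yq\|^2\ge0$. Until $E$ reaches $\epsilon^2$, the trajectory therefore stays in
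\begin{equation}
K=\{(x,Y):\ \epsilon^2\le E\le E_0\ ,\ q\ge q(x_0,Y_0)\}\ .
\end{equation}
This set is compact by Eq.~\ref{eq:compact} and does not depend on $s$. In particular $1/(qh)$ is bounded on $K$, and Eq.~\ref{eq:clock} applies.

\paragraph{Two barriers for the deficit.} The function $q_*$ is continuously differentiable with $|q_*'|\le1/2$, and $|\dot E|\le2he^{-h/2}\le2$. Hence
\begin{equation}\label{eq:deficit}
\dot\delta\le1-s\|\nabla_Yq\|^2\ .
\end{equation}
By Appendix~\ref{app:frozen}, $\nabla_Yq$ can vanish only where $\delta=0$ or $\delta=\gamma(E):=q_*(E)-e^{-E/2}$. The function $\gamma$ is continuous, zero for $E\le1$, and positive for $E>1$. Given $a>0$, choose $E_1\in(1,E_0)$ with $\gamma<a$ on $(0,E_1]$, and then $a_1\in(0,a)$ with $\gamma>a_1$ on $[E_1,E_0]$. Then $\nabla_Yq$ has no zero on the compact sets
\begin{equation}
K\cap\{E\ge E_1,\ \delta=a_1\}\qquad\text{and}\qquad K\cap\{E\le E_1,\ \delta=a\}\ .
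\end{equation}
For all large $s$, Eq.~\ref{eq:deficit} gives $\dot\delta<0$ on both sets, so $\delta$ cannot reach either barrier from below.

\paragraph{The deficit falls below the barriers.} In the fast time $s\sigma$, the vector field is $(s^{-1}\nabla_xq,\nabla_Yq)$. At $s^{-1}=0$ this is the frozen flow, for which Appendix~\ref{app:frozen} gives $\delta<a_1$ at some fast time $L$. By continuous dependence, $\delta<a_1$ at $\sigma=L/s$ for all large $s$, and at that moment $E\ge E_0-2L/s>E_1$. The barriers then keep $\delta<a_1$ until $E=E_1$, and $\delta<a$ from there until $E=\epsilon^2$.

\paragraph{Passing to the limit.} Since $a$ was arbitrary, the deficit at each fixed error level $E\in[\epsilon^2,E_0)$ tends to zero as $s\to\infty$. The function $qh-q_*(E)\min(1,E)$ is continuous on $K$, and vanishes wherever $\delta$ does because the maximizer in Eq.~\ref{eq:opt} is unique. By compactness it tends to zero with $\delta$. Dominated convergence in Eq.~\ref{eq:clock} now gives Eq.~\ref{eq:limit}.

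\paragraph{Why $Y_0$ is the quantity held fixed.} Take $D=F=1$, and fix $x_0$ and $\Delta W(0)\ne0$ instead. The scalar $S_0=1+\tb s\,\Delta W(0)^2$ is then of order $s$. We have $\dot S=2sq(v^2-1/S)(S-1)\ge-2sS^{-1/2}$, so $S^{3/2}\ge S_0^{3/2}/2$ up to time $\sigma_1=S_0^{3/2}/(6s)$. Since $|\dot E|/E=2q/S\le2S^{-3/2}$, the quantity $\log E$ falls by at most $2/(3s)$ in that time. For large $s$ it follows that $c_{\tb}\,t_*\ge\sigma_1$, which grows like $\sqrt s$.

\end{document}
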